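# M♮-Concave Functions Can Be Polynomially Far from Sums of Weighted Rank Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura (2009) extended the pipage rounding algorithm from sums of weighted rank functions of matroids to sums of M♮-concave functions, and asked whether the second class is larger than the first. Balkanski and Paes Leme showed that it is. How well the first class approximates the second was left open. We show that the worst-case factor is polynomial. For every $n$ there is a nondecreasing M♮-concave function on $n$ elements that no sum of weighted rank functions approximates within a factor better than $\Omega(n^{\varepsilon})$, where $\varepsilon=1/8688$. The exponent is not optimized. The number of summands and the matroids are unrestricted, and the bound also holds against sums of Rado valuations. The proof combines a gluing theorem, which builds an M♮-concave function from modules that exist only locally, with a linear inequality satisfied by all matroid rank functions.

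*Keywords:* Discrete convexity; gross substitutes; matroid rank function; valuated matroid.

Mathematics Subject Classification: 90C27, 05B35

## 1. Introduction

### 1.1. Main results

We compare two classes of nondecreasing submodular functions on a finite set $N$ with $|N|=n$. For a matroid $(N,\mathcal F)$ and $w\in\mathbb R_+^N$, the associated *weighted rank function* is
$$g(X)=\max\{w(Y)\mid Y\in\mathcal F,\ Y\subseteq X\}.$$
A function $f:2^N\to\mathbb R\cup\{-\infty\}$ is *M♮-concave* [13] if, for all $X,Y$ of finite value and all $i\in X\setminus Y$,
$$f(X)+f(Y)\le\max\Big\{f(X-i)+f(Y+i),\ \max_{j\in Y\setminus X}\big[f(X-i+j)+f(Y+i-j)\big]\Big\}.\tag{1.1}$$
In economics this is the gross substitutes condition [8]. Every weighted rank function satisfies it [15].

Calinescu et al. [3] gave a $(1-1/e)$-approximation for maximizing a sum of weighted rank functions under a matroid constraint. Shioura [15] extended their algorithm to sums of nondecreasing M♮-concave functions, and left open whether the two classes differ. Balkanski and Paes Leme [2] proved that they do.

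An exact separation leaves room for a constant or polylogarithmic approximation. In that case discrete concavity would reduce to matroids whenever such a loss is acceptable. Dobzinski, Feige, Feldman and Paes Leme [6] ask how well sums of rank functions approximate M♮-concave functions. Devanur et al. [5] had asked the same question for all nondecreasing submodular functions. For that larger class they note a constant lower bound, and an upper bound of $O(\sqrt n\log n)$ based on [9].

We show that a polynomial loss is necessary already for one M♮-concave function.

**Theorem 1.1.** *There is an absolute constant $c_0>0$ with the following property. For every $n\ge1$ there is an integer-valued nondecreasing M♮-concave function $f$ on $n$ elements, with $f(\emptyset)=0$, such that if $g$ is a sum of weighted rank functions and*
$$g(X)\le f(X)\le\alpha\, g(X)\qquad(X\subseteq N),$$
*then $\alpha\ge c_0\,n^{1/8688}$.*

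The worst-case factor is therefore $n^{\Theta(1)}$ in both questions. We do not determine the optimal exponent. The function $f$ is obtained by an existence argument.

### 1.2. Extension

Theorem 1.1 also rules out two other ways of simplifying M♮-concave functions.

Take a bipartite graph between $N$ and a set $N'$, with nonnegative edge weights, and a matroid on $N'$. The associated *Rado valuation* assigns to $X\subseteq N$ the largest weight of a matching between a subset of $X$ and an independent subset of $N'$. Rado valuations are M♮-concave, and they include weighted rank functions and assignment valuations. Husić et al. [11] showed that they do not exhaust the class. Part (i) below shows that they do not approximate it either. Part (ii) shows that an M♮-concave function cannot in general be rounded to one with small integer marginal values.

**Corollary 1.2.** *Let $f$ be the function in Theorem 1.1, and suppose that $g\le f\le\alpha g$.*

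*(i) If $g$ is a sum of Rado valuations, then $2\alpha\ge c_0n^{1/8688}$.*

*(ii) If $g$ is a nonnegative combination of nondecreasing integer-valued submodular functions that vanish on $\emptyset$ and are at most $q$ on singletons, then $q\alpha\ge c_0n^{1/8688}$.*

### 1.3. Organization of the paper

Our ground set carries ordered subsets, called chains, and larger subsets, called blocks. Each block is divided into levels, and its chains climb through these levels. Along a chain, the marginal values of an M♮-concave function can be small and positive, so that value accumulates gradually. The marginal values of a matroid rank function are $0$ or $1$. A matroid of small rank on a chain must therefore concentrate its growth at a few positions. We let each chain occur in many blocks at different heights, so that these positions cannot be coordinated. As a result, in any such matroid the low levels of a typical block nearly span its middle levels.

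Section 2 reviews the facts that we use. Section 3 proves the gluing theorem. Section 4 constructs the chains and blocks from polynomial curves and surfaces over a finite field. Section 5 proves the inequality for matroids and derives Theorem 1.1 and Corollary 1.2.

**Remark 1.3.** Planting many sets of low rank in a truncated matroid, with an expansion condition controlling their overlaps, is due to Balcan and Harvey [1]. Theorem 3.1 is a valuated construction of this kind with two layers of planted sets. Its closure operation is modelled on that of Hrushovski [10]. The idea of placing one object at many different levels comes from the directed flow-cut gaps of Chuzhoy and Khanna [4]. No result of these three papers is used in the proofs.

## 2. Preliminaries

### 2.1. Matroids

We write $[K]=\{1,\dots,K\}$. Given a matroid rank function $\rho$, a set $X$ *spans* $z$ if $\rho(X+z)=\rho(X)$. See [14] for standard facts on matroids.

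By the greedy algorithm, the weighted rank function with weights $w$ equals
$$\int_0^\infty\rho\big(X\cap\{z\mid w(z)\ge\theta\}\big)\,d\theta .$$
Hence the sums of weighted rank functions are exactly the nonnegative combinations of matroid rank functions.

### 2.2. M♮-concave functions

**Theorem 2.1** ([12, Chapter 6]). *Let $f:2^N\to\mathbb R\cup\{-\infty\}$ be M♮-concave, let $N_0\subseteq N$, and let $D$ be an integer. Each of the following functions is M♮-concave, provided that it takes a finite value.*

*(i) $X\mapsto\max\{f(X\cup Z)\mid Z\subseteq N\setminus N_0\}$, on subsets of $N_0$.*

*(ii) $X\mapsto\max\{f(Y)\mid Y\subseteq X\}$.*

*(iii) The function equal to $f(X)$ if $|X|\le D$, and to $-\infty$ otherwise.*

These operations are projection, convolution with the zero function, and restriction of the cardinality.

**Theorem 2.2** ([7]). *Let $M$ be a matrix of full row rank $k$ over a field with a non-Archimedean valuation $\mathrm{val}$. Assign the value $-\mathrm{val}\det M[X]$ to each set $X$ of $k$ columns, and $-\infty$ to all other column sets. This function is M♮-concave.*

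Let $\mathbb F$ be a field and put $\Lambda=\mathbb F[\pi]/(\pi^K)$. For a submodule $C\subseteq\Lambda^N$, we denote by $C|_Y$ its projection to the coordinates in $Y$. All dimensions are taken over $\mathbb F$.

**Lemma 2.3.** *The function $Y\mapsto\dim C|_Y$ is M♮-concave.*

*Proof.* Let $M$ be a matrix over $\mathbb F[[\pi]]$ whose rows generate $C$ modulo $\pi^K$. Let $a_1\le a_2\le\cdots$ be the exponents in the Smith normal form of the submatrix with column set $Y$. Then $a_1+\dots+a_l$ is the least valuation of an $l\times l$ minor of that submatrix. Therefore
$$\dim C|_Y=\sum_i\max(K-a_i,0)=\max_{Y_0\subseteq Y}\ \max_{|I|=|Y_0|}\big(K|Y_0|-\mathrm{val}\det M[I,Y_0]\big).$$
Apply Theorem 2.2 to $[\,\mathrm{Id}\mid\pi^{-K}M\,]$, and then Theorem 2.1 (i) and (ii). □

## 3. A Gluing Theorem for M♮-Concave Functions

Let $K,r,R,D,a,\omega$ be positive integers, and put $A=\lceil80D/R\rceil$. We assume
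$$r\ge16,\quad D\ge2,\quad 4aA\le r,\quad 32aD\le rR,\quad 4A\omega\le R,\quad A^2\omega\le D.\tag{3.1}$$

A *configuration* on $N$ consists of two finite indexed families of subsets of $N$, called *chains* and *blocks*, and a relation $c\prec B$ between chains and blocks. Each chain $c$ has an injective *position* map $t_c:c\to[K]$. Each block $B$ has a *level* map $s_B:B\to\{s\in\mathbb Z\mid s\le K\}$. We require three conditions.

- **(C1)** Every family $\mathcal C$ of at most $D$ chains satisfies
$$\sum_{c\in\mathcal C}\Big|c\cap\bigcup_{c'\in\mathcal C\setminus\{c\}}c'\Big|\le\frac r8|\mathcal C|.$$
- **(C2)** If $c\prec B$, then $c\subseteq B$ and $t_c-s_B$ is a nonnegative constant on $c$. Otherwise $|c\cap B|\le a$.
- **(C3)** Distinct blocks satisfy $|B\cap B'|+2r\,|\{c\mid c\prec B,\ c\prec B'\}|\le\omega$.

We write $B^0=\{z\in B\mid s_B(z)\le0\}$.

**Theorem 3.1.** *For every configuration satisfying (3.1), there is an integer-valued nondecreasing M♮-concave function $f$ on $N$, with $f(\emptyset)=0$, that has the following properties.*

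*(i) $f(\{z\})\le K$, $f(c)\le2rK$ and $f(B^0)\le RK$ for all elements $z$, chains $c$ and blocks $B$.*

*(ii) If $J\subseteq B$, $|J|\le D$, and $|J\cap c|<r/2$ for every chain $c$, then*
$$f(J)\ge\sum_{z\in J}\max(s_B(z),0).$$

We attach a module to each small set and show that the modules of nested sets give the same values. This suffices because (1.1) involves only subsets of $X\cup Y$.

### 3.1. The skeleton of a small set

Let $|Y|\le2D$. For a family $\mathcal C$ of chains and a family $\mathcal B$ of blocks, put
$$P=Y\cup\bigcup_{\substack{B,B'\in\mathcal B\\B\ne B'}}(B\cap B'),\qquad S=P\cup\bigcup_{c\in\mathcal C}c.$$
For any block $B$, put
$$\mathrm{wt}(B)=|P\cap B|+2r\,|\{c\in\mathcal C\mid c\prec B\}|.$$
Starting from $\mathcal C=\mathcal B=\emptyset$, apply the following rules as long as possible.

- Add to $\mathcal C$ a new chain $c$ with $|c\cap S|\ge r/2$.
- Add to $\mathcal B$ a new block $B$ with $\mathrm{wt}(B)\ge R/2$.

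Both conditions are monotone in $Y$, $\mathcal C$ and $\mathcal B$. The final pair is therefore the least pair closed under the rules, and it grows with $Y$. We call it the *skeleton* of $Y$.

**Lemma 3.2.** *The skeleton satisfies $|\mathcal C|\le8D/r$ and $|\mathcal B|\le76D/R<A$.*

*Proof.* Suppose that the bounds hold before an addition. Afterwards $|\mathcal C|\le D$ and $|\mathcal B|\le A$, so $|P|\le2D+A^2\omega\le3D$.

Each chain of $\mathcal C$ has at least $r/2$ points that lie in $P$ or on chains added before it. The points of $P$ that lie on no earlier chain contribute at most $|P|$ in total. Thus (C1) gives
$$\frac r2|\mathcal C|\le3D+\frac r8|\mathcal C|,$$
which is the first bound.

Give weight $1$ to each point of $P$ and weight $2r$ to each chain of $\mathcal C$. The total weight is at most $19D$. Each block of $\mathcal B$ carries weight at least $R/2$, and two blocks share weight at most $\omega$ by (C3). Hence
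$$19D\ge|\mathcal B|(R/2-A\omega)\ge|\mathcal B|R/4.\qquad\square$$

### 3.2. Local modules

Let $\mathbb F=\mathbb C$ and $\Lambda=\mathbb F[\pi]/(\pi^K)$. For a chain $c$, let $H_c\subseteq\Lambda^c$ consist of the functions
$$z\mapsto Q_0(t_c(z))+\pi^{K-t_c(z)}Q_1(t_c(z)),$$
where $Q_0,Q_1\in\Lambda[t]$ have degree less than $r$. This module is generated by $2r$ elements. For a block $B$, put
$$W_B=\prod_{z\in B}\pi^{K-s_B(z)}\Lambda.$$
Its elements vanish on $B^0$. For a family $\mathcal C$ of chains, put
$$H(\mathcal C)=\{\lambda\in\Lambda^N\mid\lambda|_c\in H_c\ \ (c\in\mathcal C)\}.$$

**Lemma 3.3.** *Let $\mathcal C$ be a family of at most $D$ chains, and let $T\subseteq N$ satisfy $|c\cap T|\le3r/4$ for all $c\in\mathcal C$.*

*(i) Every function $T\to\Lambda$ extends to an element of $H(\mathcal C)$.*

*(ii) Suppose that $T\subseteq B$ and $c\prec B$ for all $c\in\mathcal C$. Then every element of $W_B|_T$ extends to an element of $W_B$ whose restriction to each $c\in\mathcal C$ lies in $H_c$.*

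*Proof.* By (C1), every nonempty subfamily contains a chain with at most $r/8$ points on the other chains of that subfamily. We can therefore order $\mathcal C$ so that each chain has at most $r/8$ points on earlier chains. We define the extension on the chains in this order, and set it to zero on any points left over.

When we reach $c$, fewer than $r$ of its values are prescribed. For (i), interpolate them by $Q_0(t_c(z))$. This is possible because differences of distinct positions are units in $\Lambda$.

For (ii), write the prescribed values as $\pi^{K-s_B(z)}\mu(z)$, and interpolate $\mu$ by $Q(t_c(z))$. Use the function $\pi^{K-s_B(z)}Q(t_c(z))$ on $c$. It lies in $H_c$, with $Q_0=0$ and $Q_1=\pi^{o}Q$, where $o=t_c-s_B\ge0$ is the constant in (C2). □

Let $(\mathcal C,\mathcal B)$ be the skeleton of $Y$. Let $u=(u_{B,i}\mid B\in\mathcal B,\ i\in[R])$ be a tuple of elements of $H(\mathcal C)$, and define
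$$C_Y(u)=\Big\{\lambda\in H(\mathcal C)\ \Big|\ \lambda|_B\in\sum_{i=1}^R\Lambda\,u_{B,i}|_B+W_B\quad(B\in\mathcal B)\Big\}.$$

The tuples $u$ form a finite-dimensional $\mathbb F$-vector space. The space $C_Y(u)|_Y$ is a coordinate projection of the solution space of a linear system whose coefficients are polynomial in $u$. Its dimension is determined by the ranks of two such coefficient matrices. It is therefore constant on a nonempty Zariski-open set of tuples. We denote this *generic* value by $\varphi(Y)$.

**Lemma 3.4.** *Let $Y\subseteq Y'$ and $|Y'|\le2D$. Then $\dim C_{Y'}(u)|_Y=\varphi(Y)$ for a generic tuple $u$ associated with $Y'$.*

*Proof.* Let $(\mathcal C,\mathcal B)\subseteq(\mathcal C',\mathcal B')$ be the skeletons of $Y$ and $Y'$. The symbols $P$, $S$ and $\mathrm{wt}$ refer to the skeleton of $Y$. Thus every chain outside $\mathcal C$ has fewer than $r/2$ points in $S$, and every block outside $\mathcal B$ has $\mathrm{wt}(B)<R/2$.

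Let $E(u)$ be the set of $\lambda\in\Lambda^S$ such that $\lambda|_c\in H_c$ for $c\in\mathcal C$ and
$$\lambda|_{B\cap S}\in\Big(\sum_i\Lambda u_{B,i}|_B+W_B\Big)\Big|_{B\cap S}\qquad(B\in\mathcal B).$$
A point outside $S$ lies on no chain of $\mathcal C$ and in at most one block of $\mathcal B$. Hence $C_Y(u)|_S=E(u)$ for every tuple associated with $Y$.

The module $E(u)$ depends only on the restrictions $u_{B,i}|_S$ with $B\in\mathcal B$. Lemma 3.3 (i), applied to $\mathcal C'\setminus\mathcal C$, gives $H(\mathcal C')|_S=H(\mathcal C)|_S$. So the tuples for $Y$ and the tuples for $Y'$ map linearly onto the same space of restrictions. It follows that $\dim E(u)|_Y=\varphi(Y)$ for a generic tuple $u$ associated with $Y'$.

It remains to prove that $C_{Y'}(u)|_S=E(u)$ for generic $u$. The inclusion $\subseteq$ is immediate. We extend a given $\lambda\in E(u)$ in three steps.

**Step 1: the blocks of $\mathcal B$.** For $B\in\mathcal B$, write $\lambda=\sum_i\beta_iu_{B,i}+w$ on $B\cap S$, with $\beta_i\in\Lambda$ and $w\in W_B|_{B\cap S}$. Extend $w$ to $B$ by Lemma 3.3 (ii), applied to the chains $c\in\mathcal C'\setminus\mathcal C$ with $c\prec B$. Define $\lambda$ on $B$ by the same formula. These definitions are consistent, because two blocks of $\mathcal B$ meet only inside $S$.

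Call the blocks of $\mathcal B$ *processed*. Call a chain of $\mathcal C'$ *settled* if it belongs to $\mathcal C$ or satisfies $c\prec B$ for a processed block $B$. Let $T$ be the union of $S$ and the processed blocks. The function $\lambda$ is now defined on $T$, and it satisfies the conditions for all processed blocks and settled chains. We maintain this property.

An unsettled chain has at most $r/2+aA\le3r/4$ points in $T$. By Lemma 3.3 (i), at every stage
$$\lambda\in H(\mathcal C')|_T.\tag{3.2}$$

**Step 2: the blocks of $\mathcal B'\setminus\mathcal B$.** Process these in a fixed order, and let $B$ be the next one. The set $B\cap T$ consists of:

- the chains $c\in\mathcal C$ with $c\prec B$, and the points of $P\cap B$;
- at most $a|\mathcal C|\le R/4$ points on the other chains of $\mathcal C$;
- at most $A\omega\le R/4$ points in processed blocks.

Consequently, $H(\mathcal C')|_{B\cap T}$ embeds in a product of modules $H_c$ and copies of $\Lambda$ that has at most $\mathrm{wt}(B)+R/2\le R$ generators. Since $\Lambda$ is a quotient of a principal ideal domain, $H(\mathcal C')|_{B\cap T}$ is itself generated by $R$ elements.

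The requirement that the restrictions of $u_{B,1},\dots,u_{B,R}$ generate this module is therefore a nonempty Zariski-open condition on $u$. It does not depend on $\lambda$, and we impose it. By (3.2), we have $\lambda=\sum_i\beta_iu_{B,i}$ on $B\cap T$ for some $\beta_i\in\Lambda$. Define $\lambda$ on $B$ by this formula. The conditions for the newly settled chains hold because $u_{B,i}\in H(\mathcal C')$.

**Step 3: the remaining chains.** When all blocks of $\mathcal B'$ are processed, (3.2) extends $\lambda$ to an element of $C_{Y'}(u)$. □

### 3.3. Proof of Theorem 3.1

Fix $Y'$ with $|Y'|\le2D$. A single generic tuple satisfies Lemma 3.4 for all subsets of $Y'$. By Lemma 2.3, the restriction of $\varphi$ to $2^{Y'}$ is M♮-concave.

Let $\varphi_D$ equal $\varphi$ on sets of size at most $D$, and $-\infty$ elsewhere. For $|X|,|Y|\le D$, Theorem 2.1 (iii) on the ground set $X\cup Y$ shows that $\varphi_D$ satisfies (1.1) for $X$ and $Y$. Hence $\varphi_D$ is M♮-concave on $N$. By Theorem 2.1 (ii), so is
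$$f(X)=\max\{\varphi(Y)\mid Y\subseteq X,\ |Y|\le D\}.$$
This function is integer-valued and nondecreasing, and $f(\emptyset)=0$.

We always have $\varphi(Y)\le K|Y|$. If $Y\subseteq c$ and $|Y|\ge r/2$, then $c$ belongs to the skeleton of $Y$, so $\varphi(Y)\le\dim H_c\le2rK$. If $Y\subseteq B^0$ and $|Y|\ge R/2$, then $B$ belongs to the skeleton. Since $W_B$ vanishes on $Y$, we get $\varphi(Y)\le RK$. This proves (i).

For $J$ as in (ii), every block other than $B$ meets $J$ in at most $\omega<R/2$ points. The pair $(\emptyset,\{B\})$ is thus closed under both rules, so it contains the skeleton of $J$. Hence $C_J(u)|_J\supseteq W_B|_J$. The latter module has dimension $\sum_{z\in J}\max(s_B(z),0)$. □

## 4. A Configuration of Curves and Surfaces

From now on $d=37$ and $h=17$, so that $d=2h+3$. Let $r$ be a sufficiently large integer. By the prime number theorem for arithmetic progressions, there is a prime $p\in[r^{24},2r^{24}]$ with $p\not\equiv1\pmod d$. Then $1$ is the only $d$-th root of unity in $\mathbb F_p$. Put
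$$D=r^{16},\qquad L=\lfloor p/3\rfloor,\qquad K=2L,\qquad V=\mathbb F_p^{362}.$$
Note that $D^3\le p^2\le4D^3$. We denote the first two unit vectors of $V$ by $e_1,e_2$. All implied constants are absolute.

### 4.1. Charts and curves

The *weighted degree* of a monomial $s^ix^l$ is $i+2l$. There are $361$ monomials of weighted degree at most $d-1$. Let $\mathcal G$ be the space of linear combinations of these monomials with coefficients in $V$.

For $G\in\mathcal G$, let $G^*(\kappa)\in V$ be the coefficient of $s^{d-1}$ in $G(s,\kappa s^2+\lambda s+\mu)$. It does not depend on $\lambda$ or $\mu$. It is a polynomial in $\kappa$ of degree at most $18$, and its coefficients are those of the monomials of weighted degree $d-1$ in $G$. We write $o(\kappa)$ for the first coordinate of $G^*(\kappa)/d$.

A *chart* is a map $F:\mathbb F_p^2\to V$ of the form
$$F(s,x)=s^de_1+s^{d-2}x\,e_2+G(s,x),$$
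where $G\in\mathcal G$ satisfies
$$o(0)=0,\qquad o(1),\dots,o(h)\in\{0,1,\dots,L\}.$$
A *random chart* is chosen uniformly from all charts. For a random chart, the vectors $G^*(1),\dots,G^*(h)$ are independent, and each $o(j)$ with $j\in[h]$ is uniform on $\{0,\dots,L\}$. The coefficients of $1,s,x$ are uniform and independent of all other coefficients. In particular, the values of $F$ are uniform on $V$ and pairwise independent.

A chart is *regular* if the coefficient vectors of its $362$ nonconstant monomials are linearly independent. A random chart is regular with probability at least $1-2/p$, because the last $360$ coordinates of the nonconstant coefficients of $G$ form a uniform square matrix. A regular chart is injective, and we call its image a *surface*.

For $j\in[h]$, let $\Gamma_j$ be the set of *curves*
$$\gamma(t)=t^d(e_1+je_2)+\sum_{i=0}^{d-1}v_it^i\qquad(v_i\in V)$$
in which the first coordinate of $v_{d-1}$ is zero. The values of a uniformly random curve in $\Gamma_j$ are uniform on $V$ and pairwise independent.

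Given a chart $F$ and a parabola $x(s)=js^2+\lambda s+\mu$ with $j\in[h]$, put
$$\gamma(t)=F\big(t-o(j),\ x(t-o(j))\big).\tag{4.1}$$
The shift by $o(j)$ cancels the first coordinate of the coefficient of $t^{d-1}$, so $\gamma\in\Gamma_j$. We call $\gamma$ a *curve of $F$*. A curve is *regular* if it is a curve of some regular chart.

**Lemma 4.1.** *Let $F$ be a regular chart with image $\Sigma$.*

*(i) If $\gamma\in\Gamma_j$ and $\gamma(t)\in\Sigma$ for more than $d^2$ values of $t$, then $\gamma$ is a curve of $F$.*

*(ii) If a chart $F'$ maps more than $d^2p$ points into $\Sigma$, then $F'(s,x)=F(s,x+\lambda s+\mu)$ for some $\lambda,\mu$.*

*Proof.* By regularity, each nonconstant monomial of $F$ is an affine function of $F(s,x)$. Let $\Phi$ denote $\gamma$ or $F'$. Compose $\Phi$ with the affine functions that give $s$ and $x$, and call the resulting polynomials $\sigma$ and $\xi$.

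The polynomial map $\Phi-F(\sigma,\xi)$ has total degree at most $d^2$. It vanishes wherever $\Phi$ takes a value in $\Sigma$. By the Schwartz–Zippel bound, it is identically zero.

It follows that $\sigma^d$ and $\xi^{18}$ are affine functions of $\Phi$. They therefore have weighted degree at most $d$, where $t$ has weight $1$. So $\sigma$ and $\xi$ have weighted degrees at most $1$ and $2$, respectively.

In case (i), write $\sigma=\alpha t+\beta$ and $\xi=\kappa t^2+\cdots$. The coefficient of $t^d$ gives $\alpha^d=1$ and $\alpha^{d-2}\kappa=j$. Hence $\alpha=1$ and $\kappa=j$. The first coordinate of the coefficient of $t^{d-1}$ gives $\beta=-o(j)$. Thus $\gamma$ has the form (4.1).

In case (ii), write $\sigma=\alpha s+\beta$ and $\xi=\alpha'x+\kappa s^2+\lambda s+\mu$. The terms of weighted degree $d$ give $\alpha=\alpha'=1$ and $\kappa=0$. Both charts have $o(0)=0$, so the first coordinate of the coefficient of $s^{d-1}$ gives $\beta=0$. □

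We define the *level* of $(s,x)\in\mathbb F_p^2$ to be the representative of $s$ in $\{K-p+1,\dots,K\}$. By Lemma 4.1, the levels of the points of a surface, and the set of its curves, do not depend on the choice of a regular chart for it.

Two distinct parabolas meet in at most two points. Lemma 4.1 therefore has the following consequences.

- Two distinct regular curves have at most $d^2$ common points.
- Two distinct surfaces have at most $d^2p$ common points.
- Two distinct surfaces have fewer than $2d^2$ common curves. Indeed, $2d^2$ common curves would cover at least $2d^2(p-4d^2)>d^2p$ points.

### 4.2. Sampling the curves through a point

Let $\mathcal E$ be any set of pairs $(\gamma,t)$, where $\gamma\in\bigcup_j\Gamma_j$ and $t\in[K]$. For $z\in V$, put
$$b_j(z)=\Pr\big[(\gamma,t)\in\mathcal E\mid\gamma(t)=z\big],\qquad b(z)=\frac1h\sum_{j=1}^hb_j(z),\tag{4.2}$$
where $\gamma\in\Gamma_j$ and $t\in[K]$ are uniform and independent.

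Let $y=(s_0,x_0)$ have level $s_0\in[L]$. For each $j\in[h]$, there are $p$ parabolas through $y$ with leading coefficient $j$. The corresponding curves (4.1) pass through $F(y)$ at position $s_0+o(j)\in[K]$. We say that $y$ is *exceptional* for $F$ if all these $hp$ pairs of a curve and a position belong to $\mathcal E$.

**Lemma 4.2.** *For a random chart $F$, every $y$ of level in $[L]$, and every $z\in V$,*
$$\Pr[\,y\text{ is exceptional}\mid F(y)=z\,]\le(4b(z))^h+h/p.$$

*Proof.* We condition on $F(y)=z$ throughout. This does not change the joint law of the independent vectors $\theta_j=G^*(j)$, $j\in[h]$. Let $Y_j$ be the fraction of the $p$ pairs with leading coefficient $j$ that belong to $\mathcal E$.

**Claim 1:** $\mathbb E\,Y_j\le2b_j(z)$.

Consider the $V$-valued polynomials in $s$ of degree at most $d-1$ that vanish at $s_0$ and whose first coordinate has degree at most $d-2$. Adding one of them to $F$ preserves the law of $F$ given $o(j)$. Hence, given $o(j)$, each of the $p$ curves is uniform on $\{\gamma\in\Gamma_j\mid\gamma(s_0+o(j))=z\}$. The position $s_0+o(j)$ is uniform on $L+1\ge K/2$ elements of $[K]$. This proves the claim.

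**Claim 2:** Given $\theta_j$, the $p$ curves with leading coefficient $j$ are pairwise independent.

Let $\mathcal W$ be the space of $V$-valued polynomials in $s$ of degree at most $d-2$ that vanish at $s_0$. Given $\theta_j$, the shift $o(j)$ is fixed, and the restriction of $F$ to each of the $p$ parabolas lies in a fixed coset of $\mathcal W$. The conditional law of $F$ is invariant under addition of elements of
$$\mathcal G_0=\{G\in\mathcal G\mid G(y)=0,\ G^*(0)=G^*(1)=\dots=G^*(h)=0\}.$$
It suffices to show that restriction to two distinct such parabolas $x_1(s),x_2(s)$ maps $\mathcal G_0$ onto $\mathcal W\times\mathcal W$.

Since $\mathcal W\subseteq\mathcal G_0$, the image contains the diagonal. Next consider the polynomials $(x-x_1(s))\,Q(s,x)\,v$, where $v\in V$ and $Q$ is one of
$$1,\ s,\ \dots,\ s^{d-4},\qquad\prod_{0\le i\le h,\ i\ne j}(x-is^2).$$
They belong to $\mathcal G_0$ and vanish on the first parabola. On the second parabola, $x-x_1(s)$ is a nonzero multiple of $s-s_0$, and the listed polynomials $Q$ have degrees $0,1,\dots,d-3$. So the image also contains $\{0\}\times\mathcal W$. This proves the claim.

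By Claim 2 and Chebyshev's inequality, the probability that $Y_j=1$ and $\mathbb E[Y_j\mid\theta_j]\le1/2$ is at most $1/p$. The events $\mathbb E[Y_j\mid\theta_j]>1/2$, for $j\in[h]$, are independent. By Claim 1 and Markov's inequality, they have probabilities at most $4b_j(z)$. Thus $y$ is exceptional with probability at most $\prod_j4b_j(z)+h/p$. The inequality of arithmetic and geometric means completes the proof. □

### 4.3. The ground set

For $N\subseteq V$, we define chains and blocks as follows.

- Each regular curve $\gamma$ gives the chain $\gamma([K])\cap N$, in which $\gamma(t)$ has position $t$.
- Each surface $\Sigma$ gives the block $\Sigma\cap N$, with the levels defined above.
- We write $c\prec B$ if the curve of $c$ is a curve of the surface of $B$.

**Lemma 4.3.** *There is a set $N\subseteq V$ with $|V|/(2D)\le|N|\le2|V|/D$ such that every chain has at most $4r^8$ points, and the chains and blocks form a configuration satisfying (3.1) with*
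$$a=d^2,\qquad\omega=5d^2r^8,\qquad R=400d^2r^{15}.$$

*Proof.* Here $A=\lceil r/(5d^2)\rceil$, and (3.1) holds for large $r$.

Condition (C2) holds for every $N$. For a curve (4.1) and $t\in[K]$, the integer $t-o(j)$ lies in $[1-L,K]\subseteq[K-p+1,K]$, so it is the level of $\gamma(t)$. All other curves are covered by Lemma 4.1 (i).

Put each point of $V$ into $N$ independently with probability $1/D$. There are $p^{O(1)}$ curves and surfaces, and $p/D\le2r^8$. By the Chernoff bound, the following statements hold with probability $1-o(1)$: the size of $N$ is in the stated range, each chain has at most $4r^8$ points, and any two blocks share at most $4d^2r^8$ points. The last statement and the bound on common curves give (C3).

For (C1), call a point *multiple* for a family of chains if it lies on at least two of them. A family of $k\le D$ regular curves has at most $d^2k^2$ intersection points in $V$. For an integer $\ell\ge2ed^2$, the probability that at least $\ell k$ of them belong to $N$ is at most
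$$\Big(\frac{ed^2k}{\ell D}\Big)^{\ell k}\le2^{-\ell k}.$$
There are $p^{O(k)}$ such families. For a suitable $\ell=O(\log r)$, it follows that with probability $1-o(1)$ every family of $k\le D$ chains has at most $\ell k$ multiple points. Fix a set $N$ with all these properties.

Take a family of $k\le D$ chains. For $i\ge1$, let $n_i$ be the number of points that lie on at least $2^i$ and fewer than $2^{i+1}$ of them. Keep each chain independently with probability $2^{-i}$. Each of these $n_i$ points remains multiple with probability at least $1/4$. Taking expectations gives $n_i/4\le\ell k2^{-i}$. The left side of (C1) is therefore at most
$$\sum_{i=1}^{\lfloor\log_2D\rfloor}2^{i+1}n_i\le8\ell k\log_2D\le\frac r8k$$
for large $r$. □

## 5. An Inequality for Matroid Rank Functions

Fix $N$ as in Lemma 4.3. We extend every set function $g$ on $N$ to $V$ by $g(X)=g(X\cap N)$. For a matroid, this makes the points of $V\setminus N$ loops.

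Let $T_0,T_1,T_2\subseteq\mathbb F_p^2$ be the sets of points whose level is at most $0$, in $[1,L]$, and in $(L/2,L]$, respectively. Then $T_2\subseteq T_1$ and $p^2/7\le|T_2|\le p^2/5$.

Let $F$ be a random chart. Independently of $F$, form $J_0$ by keeping each point of $T_2$ independently with probability $1/(4D)$, and put $J=F(J_0)$. Let $z$ be uniform on $V$, and let $\gamma$ be uniform on $\bigcup_j\Gamma_j$. We define four linear functionals of $g$:
$$\begin{aligned}
g_{\rm pt}&=\mathbb E\,g(\{z\}),&
g_{\rm cur}&=\mathbb E\big[g(\gamma([K]))\,\mathbf 1(\gamma\text{ regular})\big],\\
g_{\rm low}&=\mathbb E\big[g(F(T_0))\,\mathbf 1(F\text{ regular})\big],\qquad&
g_{\rm test}&=\mathbb E\big[g(J)\,\mathbf 1(F\text{ regular})\big].
\end{aligned}$$

**Theorem 5.1.** *There is an absolute constant $c_1$ such that every sum $g$ of weighted rank functions on $N$ satisfies*
$$g_{\rm test}\le g_{\rm low}+\frac{6D}{r^2}\,g_{\rm cur}+\frac{c_1D^2}{r}\,g_{\rm pt}.\tag{5.1}$$

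Since (5.1) is linear in $g$, it suffices to prove it for a matroid rank function $\rho$.

### 5.1. Deleting points where the rank often increases

Given $U\subseteq V$, call $(\gamma,t)$ a *jump for $U$* if $\gamma$ is regular, $t\in[K]$, $\gamma(t)\in U$, and $\gamma(t)$ is not spanned by
$$U\cap\{\gamma(1),\dots,\gamma(t-1)\}.$$
Let $b^U(z)$ be the quantity $b(z)$ of (4.2) when $\mathcal E$ is the set of jumps for $U$.

**Lemma 5.2.** *There is a set $U\subseteq V$ such that $b^U(z)\le1/r$ for all $z$, and*
$$|V\setminus U|\le28\,r^{-18}\rho_{\rm cur}\,|V|.$$

*Proof.* Start with $U=V$. While some $z$ has $b^U(z)>1/r$, *mark* all current jumps $(\gamma,t)$ with $\gamma(t)=z$, and delete $z$ from $U$. Such a point $z$ belongs to $U\cap N$, so the process ends.

Let $Z\subseteq N$ be the set of deleted points, and put $\delta=|Z|/|V|$. Let $M_\gamma$ be the number of marked pairs on the curve $\gamma$. Each $\gamma(t)$ is uniform on $V$, so
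$$\mathbb E\,M_\gamma\ge\delta K/r.\tag{5.2}$$

Put $k=r^4$. Split $[K]$ into $k$ consecutive intervals $I_1,\dots,I_k$, each of size at most $2r^{20}$. Split $Z$, in the order of deletion, into $k$ consecutive and possibly empty groups $Z_1,\dots,Z_k$, each of size at most $3|V|r^{-20}$. The *cell* $(i,l)$ of $\gamma$ is the set $\{t\in I_i\mid\gamma(t)\in Z_l\}$. Let $m_{il}$ be its size.

We have $\mathbb E\,m_{il}\le6$ and $\sum_{i,l}\mathbb E\,m_{il}=\delta K$. Pairwise independence of the values of $\gamma$ gives
$$\mathbb E\sum_{i,l}m_{il}^2\le7\delta K.\tag{5.3}$$

Now fix a regular curve $\gamma$. Choose marked positions in distinct cells that have the same value of $i+l$. List the corresponding points as $z_1,\dots,z_q$ in the order of deletion. Their positions are decreasing. When one of these points was deleted, all later points of the list were still in $U$ and preceded it on $\gamma$. Since its pair was marked, those points do not span it. Hence $\{z_1,\dots,z_q\}$ is independent, and $q\le\rho(\gamma([K]))$.

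There are fewer than $2k$ values of $i+l$. Thus at most $2k\rho(\gamma([K]))$ cells of a regular curve contain a marked position. Other curves have no marked positions. The Cauchy–Schwarz inequality, together with (5.2) and (5.3), gives
$$(\delta K/r)^2\le2k\rho_{\rm cur}\cdot7\delta K.$$
Since $K\ge r^{24}/2$, we obtain $\delta\le14r^6\rho_{\rm cur}/K\le28r^{-18}\rho_{\rm cur}$. □

### 5.2. Proof of Theorem 5.1

Fix $U$ as in Lemma 5.2. It depends on the matroid but not on $F$ or $J_0$. Let $\mathcal E$ be the set of jumps for $U$, and let $T_{\rm ex}\subseteq T_1$ be the set of points that are exceptional for $F$.

Suppose that $F$ is regular. We claim that $F(T_0)\cup F(T_{\rm ex})$ spans every point of $F(T_1)\cap U$. We use induction on the level. Let $y\in T_1\setminus T_{\rm ex}$ and $F(y)\in U$. Some curve of $F$ passes through $F(y)$ at a position in $[K]$ that is not a jump. So $F(y)$ is spanned by the points of $U$ that precede it on this curve. These points have smaller levels. Each of them lies in $F(T_0)$ or is covered by the induction hypothesis. This proves the claim.

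It follows that, for regular $F$,
$$\rho(J)\le\rho(F(T_0))+|T_{\rm ex}|+|J\setminus U|.\tag{5.4}$$

Each $F(y)$ is uniform on $V$. Lemma 5.2 therefore gives
$$\mathbb E\,|J\setminus U|\le\frac{|T_2|}{4D}\cdot28r^{-18}\rho_{\rm cur}\le\frac{6D}{r^2}\,\rho_{\rm cur}.$$

A point $y$ can be exceptional only if $F(y)$ is not a loop, and this event has probability $\rho_{\rm pt}$. By Lemma 4.2,
$$\mathbb E\,|T_{\rm ex}|\le p^2\rho_{\rm pt}\Big(\big(4/r\big)^{17}+\frac{17}p\Big)\le\frac{c_1D^2}{r}\,\rho_{\rm pt},$$
where we used $p^2\le4D^3$, $D=r^{16}$ and $p\ge r^{24}$. Taking expectations in (5.4) proves (5.1). □

### 5.3. Proofs of the main results

*Proof of Theorem 1.1.* Apply Theorem 3.1 to the configuration of Lemma 4.3, and let $f$ be the resulting function. By Theorem 3.1 (i),
$$f_{\rm low}\le RK=400d^2\frac{DK}r,\qquad f_{\rm cur}\le2rK,\qquad f_{\rm pt}\le\frac{2K}D.$$
Let $g\le f$ be a sum of weighted rank functions. Theorem 5.1 yields
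$$g_{\rm test}=O(DK/r).\tag{5.5}$$

We next bound $f_{\rm test}$ from below. The number of points $y\in J_0$ with $F(y)\in N$ is a sum of pairwise independent indicators. Its mean is
$$\frac{|T_2|}{4D}\cdot\frac{|N|}{|V|}\in\Big[\frac D{56},\frac{2D}5\Big].$$
By Chebyshev's inequality and the bound on irregular charts, with probability $1-o(1)$ the chart $F$ is regular and $D/100\le|J\cap N|\le D$.

Fix a regular chart $F$ with block $B$. A chain $c\not\prec B$ has at most $d^2<r/2$ points in $J$. There are $hp^2$ chains $c\prec B$, each with at most $4r^8$ points. The probability that one of them has at least $r/2$ points in $J$ is at most
$$hp^2\Big(\frac{4r^8}{4D}\Big)^{r/2}=o(1).$$
So with probability $1-o(1)$, Theorem 3.1 (ii) applies to $J\cap N$. All points of this set have level greater than $K/4$, and hence $f(J)\ge DK/400$. Therefore $f_{\rm test}\ge DK/800$ for large $r$.

If $f\le\alpha g$, then $f_{\rm test}\le\alpha g_{\rm test}$, and (5.5) gives $\alpha=\Omega(r)$.

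Finally, $|N|\le|V|\le(2r^{24})^{362}$. For large $n$, choose the largest $r$ with $(2r^{24})^{362}\le n$. Then $r=\Omega(n^{1/8688})$. Enlarge the ground set to $n$ elements by adding elements of zero marginal value. This preserves M♮-concavity. It also preserves the lower bound, because the restriction of a sum of weighted rank functions is again such a sum. For the finitely many remaining values of $n$, take $f(X)=|X|$ and decrease $c_0$. □

*Proof of Corollary 1.2.* (i) Let $\psi$ be a Rado valuation. For $\theta>0$, let $\rho_\theta(X)$ be the largest size of a feasible matching from $X$ that uses only edges of weight at least $\theta$. This is the rank function of an induced matroid [14]. Thus $\hat\psi=\int_0^\infty\rho_\theta\,d\theta$ is a finite nonnegative combination of rank functions. Splitting an optimal matching by weight thresholds gives $\psi\le\hat\psi$.

Now choose a feasible matching from $X$ greedily, in order of decreasing weight. Among the edges of weight at least $\theta$, the chosen ones form a maximal common independent set of two matroids. There are therefore at least $\rho_\theta(X)/2$ of them. Integration gives $\hat\psi\le2\psi$.

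Replace each summand $\psi$ of $g$ by $\hat\psi/2$. We obtain a sum $g'$ of weighted rank functions with $g'\le f\le2\alpha g'$, and Theorem 1.1 applies.

(ii) For each function $\psi$ in the combination,
$$\rho(X)=\min_{Z\subseteq X}\big(\psi(Z)+|X\setminus Z|\big)$$
is a matroid rank function [14]. Since $\psi(X)\le\psi(Z)+q|X\setminus Z|$, we have $\rho\le\psi\le q\rho$. Replacing each $\psi$ by its $\rho$ gives a sum $g'$ of weighted rank functions with $g'\le f\le q\alpha g'$, and Theorem 1.1 applies. □
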